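# When Do Better Reviews Help? Exact Conditions in a Model of Conference Peer Review

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conferences want strong programs, reviewers want light workloads, and authors want quick acceptance. In a Stackelberg model with resubmissions, Zhang, Yu, Schoenebeck, and Kempe proved that Blackwell-better reviews serve all three parties under threshold acceptance policies. Their theorem assumes one review per submission, monotone likelihood ratios (MLR), and authors who know their papers' quality. We find exact conditions for this conclusion, for memoryless policies and finitely many qualities and scores. Suppose first that authors know their quality and that the new review technology has MLR. Every outcome in which authors use a quality cutoff can be weakly improved for all three parties, in every environment and for every number of reviews, if and only if the new technology dominates the old one on each pair of qualities. This condition is strictly weaker than Blackwell dominance, and the old technology need not have MLR. Threshold policies deliver all such improvements if and only if the new technology is an exponential family. In contrast, when forward-looking authors are uncertain and read their reviews, no MLR technology dominates a different one in all environments and for all numbers of reviews. A Blackwell improvement can even leave the conference without submissions.

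## 1 Introduction

Computer science conferences invest heavily in the accuracy of their reviews. They train reviewers, refine assignments, and redesign review forms. Whether this investment pays off is a question about the whole system, because authors choose what to submit and rejected papers come back.

Zhang, Yu, Schoenebeck, and Kempe (2023), henceforth ZYSK, model this system as a game. A conference commits to an acceptance policy, and authors repeatedly choose between submitting and an outside option. Their main comparative theorem says that if one review technology Blackwell-dominates another, then threshold policies can attain the same conference quality with weakly lower review burden and weakly higher author welfare.

The theorem needs a single review per submission, MLR for both technologies, and authors who know their papers' quality. ZYSK report numerical counterexamples with two reviews, and they study uncertain authors by simulation. We address three questions:

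- Which comparison of review technologies does the conclusion require?
- When does it hold with several reviews per submission?
- Does it survive when authors learn from their reviews?

### 1.1 Summary of Results

We consider memoryless policies in the categorical model. The positive results for noiseless authors also hold in the continuous model.

*Noiseless Authors.* Let the new technology have MLR. Theorem 1 weakens Blackwell dominance to dominance on each pair of qualities, removes MLR for the old technology, and allows any number of reviews. It improves every outcome in which authors use a quality cutoff, by a policy that never penalizes a higher score. It also shows that the weaker condition is necessary.

Theorem 2 determines when threshold policies suffice. They do if the new technology is an exponential family. Otherwise, for every large number of reviews, there is an environment in which garbling the reviews strictly helps a conference that uses threshold policies.

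*Noisy Authors.* Theorem 3 shows that every strict improvement between MLR technologies can hurt reviewers and authors when the number of reviews is large. This holds for every discount factor $\eta$ and for an arbitrarily small chance that an author's signal is wrong, provided that the stakes are high enough. Reversals also occur with one review. There, a Blackwell improvement can multiply the burden by nearly $1/(1-\eta)$, or eliminate every equilibrium with submissions.

### 1.2 Related Work

The closest work is Section 4.3 of ZYSK, in the revised version with endogenous prestige. Besides the theorem above, it shows that with noiseless authors, an unrestricted policy can simulate any number of Blackwell-worse reviews. That argument requires a garbling, and it need not produce a threshold policy.

Our pairwise condition is classical. When both technologies have MLR, it is the accuracy order of Lehmann (1988); see Jewitt (2007). Di Tillio, Ottaviani, and Sørensen (2021) develop a multivariate version of accuracy, and our Lemma 1 is a variant of these ideas. Adda and Ottaviani (2024) and Hancart (2025) use Lehmann's order to study applicants' self-selection. Pfanzagl (1968) characterizes exponential families by the existence of uniformly most powerful tests. Theorem 2 is in that spirit, but it compares threshold policies under a technology with threshold policies under its garblings.

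Luo (2024) studies an author who learns from rejections by journals with given acceptance rates. Si and Zhou (2026) show that precision can hurt a screener by encouraging costly efforts to appear qualified. Our authors cannot influence their scores, and the harm comes from what they learn.

Their decision is a one-armed bandit problem (Gittins 1979), which we solve using the fluctuation theory of random walks. Lorden (1977) used this technique for sequential tests, and Kaspi and Mandelbaum (1995) used it for bandits.

## 2 Model

We use the categorical model of ZYSK. We separate a paper's quality level from its numerical value, so that the same reviewers can be studied under different standards.

### 2.1 Paper Qualities and Signals

There is a finite ordered set of at least two quality levels. A *review technology* $\beta$ gives each level $q$ a distribution $\beta_q$ with full support on a finite ordered set $\Sigma$ of at least two scores. It has *MLR* if $\beta_{q'}(s)/\beta_q(s)$ is strictly increasing in $s$ whenever $q'>q$. It *Blackwell-dominates* $\beta'$ if $\beta'$ is a *garbling* of $\beta$, that is, a randomized transformation of the score that does not depend on $q$.

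An *environment* consists of:

- a prior on some subset of the levels;
- strictly increasing values $v_q$ on that subset, taking both signs;
- a discount factor $\eta\in(0,1)$;
- a private signal that each author receives about her paper.

Authors are *noiseless* if this signal reveals the level. Each submission gets $m$ reviews. Given $q$, all reviews are i.i.d. from $\beta_q$ and independent of the author's signal. We write $\beta_q(\mathbf s)=\prod_j\beta_q(s_j)$.

### 2.2 Acceptance Policies

A *policy* is a function $\phi:\Sigma^m\to[0,1]$, used in every round. It accepts level $q$ with probability $P(q)=\sum_{\mathbf s}\beta_q(\mathbf s)\phi(\mathbf s)$. Primes denote the corresponding quantities under $\beta'$.

A policy is *increasing* if it is nondecreasing in each score. Let $U(\mathbf s)$ be the posterior expected value given $\mathbf s$, computed from the prior. A *threshold policy* accepts if $U(\mathbf s)>\tau$, rejects if $U(\mathbf s)<\tau$, and accepts with a fixed probability if $U(\mathbf s)=\tau$.

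Under MLR, threshold policies are increasing. Their acceptance probability $P$ is strictly increasing unless they accept everything or reject everything (ZYSK, Proposition 1 and its proof).

### 2.3 Author Decisions

After $t$ rejections, acceptance is worth $\eta^tV$ and the outside option is worth $\eta^t$. The prestige $V$ is one plus the average value of accepted papers. Authors are Bayesian and forward-looking, and they see their reviews. In an *equilibrium*, they best-respond to the prestige that their behavior generates. As in ZYSK, the conference may prescribe how ties are broken.

Put $\rho=(V-\eta)/(1-\eta)$. Submitting once more before leaving, instead of leaving now, gains

$$P(q)V+(1-P(q))\eta-1=(1-\eta)\bigl(\rho P(q)-1\bigr).\tag{1}$$

A noiseless author therefore submits until acceptance if $\rho P(q)>1$, leaves if $\rho P(q)<1$, and is otherwise indifferent.

A *cutoff equilibrium* has a level $\theta$ such that papers above $\theta$ are submitted until acceptance and papers below $\theta$ are never submitted. Behavior at $\theta$ is unrestricted.

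### 2.4 Outcomes and Tradeoffs

The *outcome* of an equilibrium consists of three expectations per paper:

- *conference quality* $U^{(c)}$: the paper's value if it is eventually accepted, and zero otherwise;
- *review burden* $R$: its total number of reviews;
- *author welfare* $U^{(a)}$: the author's utility if it is accepted, and zero otherwise.

A paper submitted until acceptance uses $m/P(q)$ reviews in expectation and yields expected utility $u(P(q))$, where

$$u(P)=\frac{VP}{1-\eta+\eta P}.\tag{2}$$

The function $u$ is strictly increasing and concave, with $u(0)=0$.

One outcome *dominates* another if it is at least as good in all three coordinates. A policy under $\beta'$ *beats* a class of policies under $\beta$ if it has an outcome of positive quality such that every outcome of the class with at least that quality has strictly larger burden and strictly smaller welfare. In that case, neither the quality–burden nor the quality–welfare tradeoff under $\beta$ weakly dominates its counterpart under $\beta'$.

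## 3 Noiseless Authors: Dominating Tradeoffs

### 3.1 Increasing Acceptance Policies

Let $Z_\beta(q,q')$ be the set of pairs $(P(q),P(q'))$ attained by policies with one review.

**Definition 1.** We say that $\beta$ *pairwise dominates* $\beta'$, written $\beta\succeq\beta'$, if $Z_\beta(q,q')\supseteq Z_{\beta'}(q,q')$ for all $q<q'$.

Blackwell dominance implies pairwise dominance, since a policy can perform the garbling. The converse fails. Take three levels and two scores, and let the high score have probabilities $(0.1,0.5,0.9)$ under $\beta$ and $(0.4,0.45,0.6)$ under $\beta'$. A garbling acts on these probabilities as an affine map of $[0,1]$ into itself. Such a map exists for each pair of levels, but none works for all three.

**Theorem 1.** *Let $\beta$ have MLR, let $\beta'$ be arbitrary, and let authors be noiseless.*

*(a) Suppose that $\beta\succeq\beta'$. For every $m$ and every environment, the outcome of each cutoff equilibrium under $\beta'$ is dominated by an outcome of an increasing policy under $\beta$. For $m=1$, a threshold policy suffices.*

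*(b) Otherwise, for $m=1$ there is an environment in which a threshold policy under $\beta'$ beats all policies under $\beta$.*

Part (a) contains the theorem of ZYSK. Indeed, if $\beta'$ has MLR, every equilibrium of a nontrivial threshold policy is a cutoff equilibrium. The two trivial policies behave identically under both technologies.

The proof, in Appendix A.1, rests on the following lemma.

**Lemma 1.** *Let $\beta$ have MLR and let $\beta\succeq\beta'$. For every $m$, every policy under $\beta'$, and every level $\theta$, some increasing policy under $\beta$ satisfies*

$$P(\theta)=P'(\theta),\qquad P(q)\ge P'(q)\ \text{ for }q>\theta,\qquad P(q)\le P'(q)\ \text{ for }q<\theta.\tag{3}$$

Thus the same authors submit, and their papers are accepted sooner.

Because $\beta'$ is arbitrary, we may treat a panel of $k$ weak reviews as a single review. If $\beta$ pairwise dominates the panel, then $m$ strong reviews can replace $km$ weak ones. The burden of each cutoff outcome falls by a factor of at least $k$, with no loss of quality or welfare.

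### 3.2 Threshold Acceptance Policies

A technology is an *exponential family* if $\beta_q(s)=A_qB(s)e^{\xi_qx(s)}$, with $\xi$ and $x$ strictly increasing.

**Theorem 2.** *Let $\beta$ have MLR, and let authors be noiseless.*

*(a) If $\beta$ is an exponential family, then Theorem 1(a) holds with a threshold policy for every $m$.*

*(b) Otherwise, for every sufficiently large $m$, there are a garbling $\beta'$ of $\beta$ with MLR and an environment in which a threshold policy under $\beta'$ beats all threshold policies under $\beta$.*

We defer the proof to Appendix A.2. Intuitively, posterior means give weight to low levels that are never submitted. Outside exponential families, this weight can put two review vectors in the wrong order for the papers that are submitted. A slight garbling can correct the order while losing almost no information.

**Remark.** Parts (a) of both theorems also hold in the continuous model of ZYSK. In their proofs, sums become integrals, and the rule $t_a$ becomes the indicator of an upper tail of $\beta_\theta$-probability $a$. If all papers are submitted, the conference simply accepts everything. In particular, Theorem 2(a) covers Gaussian noise with any number of reviews.

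## 4 Noisy Authors: Feedback and Reversed Tradeoffs

### 4.1 The De Facto Threshold on Beliefs

An uncertain author gains information by submitting. When her uncertainty concerns two levels $b$ and $g$, we can compute the effect exactly.

For a history $h=(\mathbf s_1,\dots,\mathbf s_n)$ of $|h|=n$ rejections, let $r_q(h)=\prod_i\beta_q(\mathbf s_i)(1-\phi(\mathbf s_i))$. Define the *feedback multiplier*

$$\Gamma=\exp\Bigl(\sum_{n\ge1}\frac{\eta^n}{n}\Delta_n\Bigr),\qquad \Delta_n=\sum_{|h|=n}\bigl(r_g(h)-r_b(h)\bigr)^+.$$

Since $0\le\Delta_n\le1$, we have $1\le\Gamma\le1/(1-\eta)$.

**Lemma 2.** *Fix $V$ and a policy with $\rho P(g)>1>\rho P(b)$. Suppose that an author's belief is supported on $\{b,g\}$, with odds $o\in(0,\infty)$ in favor of $g$. Submitting is optimal if and only if*

$$o\,\Gamma\,\bigl(\rho P(g)-1\bigr)\ge 1-\rho P(b).$$

*Leaving is optimal if and only if the reverse weak inequality holds.*

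The proof is in Appendix A.3. A myopic author would use this rule with $\Gamma=1$. Feedback makes an author behave as if her odds were $\Gamma$ times better.

### 4.2 Every Improvement Can Hurt

Fix MLR technologies $\beta,\beta'$, levels $b<g$, and $m$. For $\varepsilon,\eta\in(0,1)$ and $v>0$, define the environment $\mathcal E(\varepsilon,\eta,v)$ as follows.

The two levels are equally likely. The author of a bad paper always gets a low signal. The author of a good paper gets a low signal with probability $\varepsilon$, and a high signal otherwise. The values are $v_g=v$ and $v_b=-2\bar\rho v/\mu$. Here $\bar\rho=1+v/(1-\eta)$, and $\mu$ is the least probability that $\beta_b$ or $\beta'_b$ assigns to a vector of $m$ scores.

The relevant features of a technology are

$$\lambda=\min_{\mathbf s\in\Sigma^m}\frac{\beta_b(\mathbf s)}{\beta_g(\mathbf s)},\qquad e_k=\sum_{\mathbf s\in\Sigma^k}\min\{\beta_g(\mathbf s),\beta_b(\mathbf s)\},\qquad \Gamma_0=\frac{\exp\bigl(-\sum_{n\ge1}\eta^ne_{mn}/n\bigr)}{1-\eta}.$$

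Note that $\Gamma_0$ is the feedback multiplier of the policy $\phi\equiv0$.

**Lemma 3.** *In $\mathcal E(\varepsilon,\eta,v)$, the maximum conference quality is $(1-\varepsilon)v/2$ under either technology. Every outcome attaining it has*

$$V=1+v,\qquad R=\frac{m(1-\varepsilon)}{2P(g)},\qquad U^{(a)}=\frac{1-\varepsilon}{2}\,u(P(g)).$$

*Let $P^*(\beta)$ be the largest $P(g)$ among these outcomes. Then*

$$\lim_{v\to\infty}\bar\rho P^*(\beta)=Y(\beta):=1+\frac{1-\lambda}{\varepsilon\Gamma_0+\lambda}.$$

*For each $y\in(1,Y(\beta))$ and all large $v$, a threshold policy with $\bar\rho P(g)=y$ attains the maximum quality. The same statements hold for $\beta'$.*

The formula displays two opposing effects. Better reviews lower $\lambda$, which helps the conference favor good papers. They also raise $\Gamma_0$, which makes doubtful authors harder to deter. With many reviews, the second effect always wins.

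**Theorem 3.** *Let $\beta\succeq\beta'$ be MLR technologies that are not identical up to renaming scores. There are levels $b<g$ with the following property. For all $\varepsilon,\eta\in(0,1)$, all sufficiently large $m$, and all sufficiently large $v$ (depending on $m$), a threshold policy under $\beta'$ beats all policies under $\beta$ in $\mathcal E(\varepsilon,\eta,v)$.*

Appendix A.4 proves both statements. Together with Theorem 1(b), they give the following characterization.

**Corollary 1.** *Let $\beta$ and $\beta'$ have MLR, and allow noisy authors. Every outcome of a threshold policy under $\beta'$ is dominated by some outcome under $\beta$, for all $m$ and all environments, if and only if the technologies are identical up to renaming scores.*

### 4.3 Single Reviews and the Size of the Loss

Reversals do not require large panels. Consider two levels and binary reviews that are correct with probability $p$, which we call their accuracy.

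**Proposition 1.** *Let $m=1$, $\varepsilon\in(0,1)$, and $1/2<p'<p<1$. For all $\eta$ close enough to $1$ and then all large $v$, a threshold policy with accuracy $p'$ beats all policies with accuracy $p$ in $\mathcal E(\varepsilon,\eta,v)$.*

In these environments, the worst possible loss can be determined exactly.

**Proposition 2.** *Let $\beta\succeq\beta'$ have MLR, and put $\kappa=(1+\varepsilon)/(1+\varepsilon-\eta)$. Among outcomes of maximum quality in $\mathcal E(\varepsilon,\eta,v)$, replacing $\beta'$ by $\beta$ multiplies the least burden by at most $\kappa$ and divides the greatest welfare by at most $\kappa$. Both factors can be simultaneously arbitrarily close to $\kappa$, even with $m=1$, two scores, and Blackwell dominance.*

As $\varepsilon\to0$, the factor $\kappa$ tends to $1/(1-\eta)$. In general environments, conference quality itself can be lost entirely.

**Proposition 3.** *For every $\eta\in(0,1)$, there are an MLR technology $\beta$, an MLR garbling $\beta'$ of it, and a three-level environment with noisy authors such that the following holds for $m=1$. A threshold policy under $\beta'$ attains positive conference quality, but no policy under $\beta$ has an equilibrium with submissions.*

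The proofs are in Appendices A.5 and A.6.

## 5 Discussion and Conclusion

### 5.1 Implications

*Aggregating Reviews.* With noiseless authors and MLR, the failures that ZYSK found for several reviews come from ranking papers by posterior means. A suitable increasing policy always realizes the benefit of better reviews.

*Feedback.* With noisy authors, the harm from a Blackwell improvement comes from disclosure. Suppose that a conference may garble the reviews, decide on the garbled versions, and forward only those. It then reproduces the old game exactly, by the simulation argument of ZYSK. Their experiments on review quality use myopic authors, who ignore the value of feedback, so those experiments do not conflict with our results.

### 5.2 Limitations and Future Directions

*Choice of Environment.* The negative results use constructed environments, and those in Section 4 have high stakes. They rule out general guarantees, but do not show that reversals are common. The loss in Theorem 3 may be small, and the authors' signal in Proposition 3 does not have MLR.

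*Other Settings.* We prove necessity only in the categorical model. Theorem 1(a) does not cover equilibria without a cutoff. With noisy authors, we leave open the exact comparison for a fixed $m$, and the effect of policies with memory.

## Appendix A: Additional Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* For $a\in[0,1]$, define the one-review rule

$$t_a(s)=\min\Bigl\{1,\Bigl(\frac{a-\sum_{s'>s}\beta_\theta(s')}{\beta_\theta(s)}\Bigr)^+\Bigr\}.$$

This is a threshold policy. It is nondecreasing in both $a$ and $s$, and it accepts level $\theta$ with probability $a$. Among rules with this last property, it maximizes acceptance at every $q>\theta$ and minimizes it at every $q<\theta$, by MLR and the Neyman–Pearson lemma.

Consider a one-review policy under $\beta'$ with $P'(\theta)=a$. For each $q$, pairwise dominance gives a rule under $\beta$ that matches it at $\theta$ and $q$. Hence $t_a$ satisfies (3), which proves the case $m=1$.

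For general $m$, replace the reviews one at a time. Write the current rule as $\psi(s',\mathbf z)$, where $s'$ is the next review to replace and $\mathbf z$ lists the others. Put

$$a(\mathbf z)=\sum_{s'}\beta'_\theta(s')\psi(s',\mathbf z),$$

and use the new rule $t_{a(\mathbf z)}(s)$, with $s$ drawn from $\beta$.

For each fixed $\mathbf z$, the new and old rules satisfy (3). Given the level, $\mathbf z$ is independent of the replaced review, so averaging over $\mathbf z$ preserves (3). The new rule is nondecreasing in $s$. It stays nondecreasing in each previously replaced score, because $a(\mathbf z)$ is. After $m$ steps we have the required policy. ∎

*Proof of Theorem 1(a).* Apply Lemma 1 at the cutoff $\theta$, and keep the authors' behavior. An author at $\theta$ faces the same acceptance probability as before. If her behavior depended on the old reviews, she can simulate them privately.

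The same papers are eventually accepted, so $U^{(c)}$, $V$, and $\rho$ are unchanged. By (1) and (3), every author still best-responds. Papers above $\theta$ use weakly fewer reviews and yield weakly more utility, by (2) and (3). All other contributions are unchanged. ∎

The next lemma serves for both converses.

**Lemma 4.** *Let authors be noiseless. Let $b<g$ be the two highest levels in the prior's support, with $v_b<0<v_g$. Suppose that a threshold policy under $\beta'$ has $P'$ nondecreasing on the support and $P'(b)=a\in(0,1)$. Suppose also that, within a class of policies under $\beta$, $P(b)\le a$ implies $P(g)<P'(g)$. After a positive rescaling of the values, the threshold policy beats this class.*

*Proof.* Rescale so that $v_g=(1-\eta)(1/a-1)$. This does not change the set of threshold policies.

Quality reaches its upper bound exactly when all papers of level $g$, and no others, are accepted. In that case $\rho=1/a$. By (1), the policy under $\beta'$ has such an equilibrium. Any such equilibrium in the given class has $P(b)\le a$, and therefore $P(g)<P'(g)$. Its burden is strictly larger and its welfare strictly smaller. ∎

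*Proof of Theorem 1(b).* The set $Z_\beta(b,g)$ is convex and invariant under $(x,y)\mapsto(1-x,1-y)$. It is therefore determined by its upper boundary $F(a)=\max\{P(g):P(b)=a\}$. This function is nondecreasing, with $F(a)\ge a$, $F(0)=0$, and $F(1)=1$.

If pairwise dominance fails, then $F'(a)>F(a)$ for some $b<g$ and $a\in(0,1)$. Take the uniform prior on $\{b,g\}$, with values $-1$ and $1$. The Neyman–Pearson rule attaining $(a,F'(a))$ is a threshold policy under $\beta'$, and Lemma 4 applies. ∎

### A.2 Proof of Theorem 2

*Part (a).* For $q'>q$, the ratio $\beta_{q'}(\mathbf s)/\beta_q(\mathbf s)$ is a strictly increasing function of $\sum_jx(s_j)$. Hence so is $U(\mathbf s)$. Choose the threshold policy with $P(\theta)=P'(\theta)$. By the Neyman–Pearson lemma, it accepts each level above $\theta$ at least as often as the policy of Lemma 1, and each level below $\theta$ at most as often. It satisfies (3), so the proof of Theorem 1(a) applies.

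*Part (b).* We proceed in four steps.

**Step 1: Two tied review vectors.** If all functions $\log(\beta_{q+1}/\beta_q)$ were affinely related, $\beta$ would be an exponential family. So there are three consecutive levels, which we call $1,2,3$, and scores $L<M<H$ for which the numbers

$$\gamma_i=\frac{X_i(M)-X_i(L)}{X_i(H)-X_i(L)}\in(0,1),\qquad X_i=\log\frac{\beta_{i+1}}{\beta_i},\quad i=1,2,$$

are different. Extend $X_i$ additively to review vectors.

For $m>1/|\gamma_1-\gamma_2|$, choose an integer $j$ with $j/m$ strictly between $\gamma_1$ and $\gamma_2$. Let $\mathbf w$ consist of $m$ copies of $M$. Let $\mathbf z$ consist of $j$ copies of $H$ and $m-j$ copies of $L$. Then $X_1$ and $X_2$ rank $\mathbf w$ and $\mathbf z$ in strictly opposite orders.

Give the levels values $(-2,-1,1)$ and prior $(1-t,1,t)/2$. The posterior mean ranks vectors by $X_1$ at $t=0$, and by $X_2$ at $t=1$. By continuity, some $t\in(0,1)$ gives $U(\mathbf w)=U(\mathbf z)=:\tau$. Fix the sets

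$$A=\{\mathbf s:U(\mathbf s)>\tau\},\qquad T=\{\mathbf s:U(\mathbf s)=\tau\}.$$

**Step 2: A garbling that breaks the tie.** Let $\zeta>0$ be small.

- If $X_2(\mathbf w)>X_2(\mathbf z)$, report $H$ as $M$ with probability $\zeta$. Let $T_1$ consist of the vectors in $T$ that contain $M$.
- Otherwise, report $L$ as $M$ with probability $\zeta$. Let $T_1$ consist of the vectors in $T$ that do not contain $M$.

Call the resulting technology $\beta'$. It has MLR for small $\zeta$.

The posterior of a vector without $M$ is unchanged. In the first case, each occurrence of $M$ multiplies the likelihood by $1+\zeta\beta_q(H)/\beta_q(M)$. This factor is strictly increasing in $q$, so the posterior mean strictly rises. In the second case, the factor is $1+\zeta\beta_q(L)/\beta_q(M)$, and the posterior mean strictly falls.

Put $B=A\cup T_1$. In both cases, for small $\zeta$,

$$\min_{\mathbf s\in B}U'(\mathbf s)>\max_{\mathbf s\notin B}U'(\mathbf s).\tag{4}$$

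**Step 3: A strict gain.** For $a\in[\beta_2(A),\beta_2(A\cup T)]$, let $G(a)$ be the least $P(3)$ among policies under $\beta$ that accept $A$, reject outside $A\cup T$, and have $P(2)=a$. The minimum is attained by accepting the vectors of $T$ in increasing order of $X_2$. In particular, $G$ is continuous.

Of the two vectors $\mathbf w$ and $\mathbf z$, the set $B$ contains only the one with larger $X_2$. Shifting acceptance probability to the other, while holding $P(2)$ fixed, strictly lowers $P(3)$. Thus $G(\beta_2(B))<\beta_3(B)$, and $\beta_2(B)$ is interior to the domain of $G$. Fix $\zeta$ so small that $a:=\beta'_2(B)$ is also interior and

$$G(a)<\beta'_3(B).\tag{5}$$

**Step 4: Perturbing the prior.** Multiply the prior weight of level $3$ by $1-\delta$ and renormalize. For small $\delta>0$, inequality (4) persists, so accepting exactly $B$ is a threshold policy under $\beta'$. Under $\beta$, the posterior mean still ranks $A$ above $T$, and $T$ above the remaining vectors.

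A vector in $T$ with old posterior $\pi$ now has posterior mean

$$\tau-\frac{\delta\pi_3(v_3-\tau)}{1-\delta\pi_3},$$

which is strictly decreasing in $\pi_3$. On $T$ we have $\pi_3(v_3-v_2)-\pi_1(v_2-v_1)=\tau-v_2$. Hence $\pi_1$ rises and $\pi_2$ falls as $\pi_3$ rises. Since $X_2$ equals $\log(\pi_3/\pi_2)$ plus a constant, it is strictly increasing in $\pi_3$ on $T$.

Threshold policies under $\beta$ therefore accept $T$ in increasing order of $X_2$. The one with $P(2)=a$ has $P(3)=G(a)$. Threshold policies are nested, so all those with $P(2)\le a$ have $P(3)\le G(a)$. Inequality (5) and Lemma 4 finish the proof. ∎

### A.3 Proof of Lemma 2

A pure strategy is a prefix-closed set $C$ of rejection histories at which the author submits. Put

$$W_q(C)=\sum_{h\in C}\eta^{|h|}r_q(h)\le\frac1{1-\eta}.$$

By summing (1), her expected gain over leaving is a positive multiple of $xW_g(C)-W_b(C)$, where

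$$x=\frac{o(\rho P(g)-1)}{1-\rho P(b)}.$$

Let $J(x)$ be the supremum of $xW_g(C)-W_b(C)$ over nonempty $C$. Let $\ell(h)$ be the likelihood ratio of $g$ to $b$ for the reviews in $h$, so that $r_g(h)=\ell(h)r_b(h)$. Conditioning on the first round gives

$$J(x)=x-1+\eta\sum_{\mathbf s}r_b(\mathbf s)\,J\bigl(x\ell(\mathbf s)\bigr)^+.$$

The function $J$ is continuous and strictly increasing, with $J(0)=-1$ and $J(1)\ge0$. Let $x^*$ be its unique root. Submitting is optimal exactly when $x\ge x^*$, and leaving is optimal exactly when $x\le x^*$.

Let $C^*$ consist of the histories all of whose nonempty prefixes have $\ell>1$. Starting from $x^*$, this strategy attains the maximum in the recursion at every step. Because of discounting, it is optimal. Hence $1/x^*=W_g(C^*)/W_b(C^*)$.

We now use Sparre Andersen's identity (Feller 1971, Section XII.7). For partial sums $S_n$ of i.i.d. real random variables and $0\le z<1$, it states that

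$$1+\sum_{n\ge1}z^n\Pr[S_1>0,\dots,S_n>0]=\exp\Bigl(\sum_{n\ge1}\frac{z^n}{n}\Pr[S_n>0]\Bigr).$$

The policy is nonconstant, so full support gives $P(q)<1$. Apply the identity with $z=\eta(1-P(q))$ and steps $\log\ell(\mathbf s)$, where $\mathbf s$ has distribution $r_q(\mathbf s)/(1-P(q))$. This gives

$$W_q(C^*)=\exp\Bigl(\sum_{n\ge1}\frac{\eta^n}{n}\sum_{|h|=n,\ \ell(h)>1}r_q(h)\Bigr).\tag{6}$$

Dividing the expressions for $g$ and $b$ yields $1/x^*=\Gamma$. ∎

### A.4 Proofs of Lemma 3 and Theorem 3

*Proof of Lemma 3.* Consider an equilibrium with submissions. Since $V\le1+v$, we have $\rho\le\bar\rho$. By (1), some level has $P(q)\ge1/\bar\rho$. Some review vector is therefore accepted with probability at least $1/\bar\rho$, and so $P(b)\ge\mu/\bar\rho$.

A low-signal author who submits contributes at most

$$\frac{\varepsilon v+v_b\mu/\bar\rho}{1+\varepsilon}<0$$

to expected quality. Quality is thus at most $(1-\varepsilon)v/2$. Equality holds exactly when high-signal authors submit until acceptance and low-signal authors never submit. This gives the formulas for $V$, $R$, and $U^{(a)}$.

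Call a policy *deterring* if this behavior is an equilibrium. The constant policy $1/\bar\rho$ is deterring, and deterring policies form a closed set. Thus $P^*$ exists and is at least $1/\bar\rho$.

Write $y=\bar\rho P(g)$ and $z=\bar\rho P(b)$. A policy with $y>1$ is deterring if and only if

$$\varepsilon\Gamma(y-1)\le1-z.\tag{7}$$

For $z<1$ this is Lemma 2. For $z\ge1$, inequality (7) fails and one submission is strictly profitable.

Deterring policies with $y>1$ have $z<1$, and hence $\phi\le1/(\mu\bar\rho)$. Moreover,

$$(1-\max\phi)^n(1-e_{mn})\le\Delta_n\le1-e_{mn}.$$

Their multipliers therefore converge uniformly to $\Gamma_0$ as $v\to\infty$. Since $z\ge\lambda y$, inequality (7) gives $\limsup\bar\rho P^*\le Y(\beta)$.

Conversely, fix $y\in(1,Y(\beta))$. Accept only the vector of top scores, with the probability that makes $\bar\rho P(g)=y$. For large $v$, this is a valid threshold policy. It has $z=\lambda y$ and $\Gamma\le\Gamma_0$, so it satisfies (7). ∎

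*Proof of Theorem 3.* Under MLR, the vertices of the upper boundary of $Z_\beta(q,q')$ are exactly the pairs of upper-tail probabilities of $\beta_q$ and $\beta_{q'}$. These sets therefore determine $\beta$ up to renaming scores. Hence $Z_\beta(b,g)\supsetneq Z_{\beta'}(b,g)$ for some $b<g$. By Lemma 3, it suffices to show that $Y(\beta)<Y(\beta')$ for large $m$.

For $t>0$, let

$$I(t)=\sum_s\min\{\beta_g(s),t\beta_b(s)\}=1-\max_{(x,y)\in Z_\beta(b,g)}(y-tx).$$

This continuous function determines the upper boundary. So $I\le I'$, with strict inequality on an interval. For $0<w<1$, termwise integration gives

$$f(w):=\sum_s\beta_g(s)^w\beta_b(s)^{1-w}=w(1-w)\int_0^\infty t^{w-2}I(t)\,dt.$$

Thus $f<f'$ on $(0,1)$, where $f'$ is the same function for $\beta'$.

Let $c$ and $c'$ be the minima of these functions on $[0,1]$. The function $f'$ is strictly convex and equals $1$ at both endpoints, so its minimizer $w'$ is interior. It follows that $c<c'<1$. With $\lambda'_1=\min_s\beta'_b(s)/\beta'_g(s)<1$, we also have

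$$c'\ge(\lambda'_1)^{1-w'}>\lambda'_1.$$

Chernoff's theorem (1952) states that $e_k\le c^k$ and $e_k^{1/k}\to c$, and likewise for $\beta'$. Consequently, both $c^m$ and $\lambda'=(\lambda'_1)^m$ are $o(e'_m)$.

Put $d=\varepsilon/(1-\eta)$. As $m\to\infty$,

$$d\,(Y(\beta)-1)\le\exp\Bigl(\sum_{n\ge1}\frac{\eta^ne_{mn}}{n}\Bigr)=1+O(c^m),$$

whereas

$$d\,(Y(\beta')-1)\ge\frac{1-\lambda'}{\exp(-\eta e'_m)+\lambda'/d}\ge1+\eta e'_m-O(\lambda').$$

The second quantity is larger for all sufficiently large $m$. ∎

### A.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Identity (6) also holds for $\phi\equiv0$, where it gives $\Gamma_0=W_g(C^*)/W_b(C^*)$. Up to scale, the log-likelihood ratio is then a simple random walk. It steps up with probability $p$ under $g$, and with probability $1-p$ under $b$.

Under $g$, the walk stays positive forever with probability $2p-1$. Under $b$, the first time $n\ge1$ at which it is nonpositive has mean $1+(1-p)/(2p-1)=p/(2p-1)$. As $\eta\to1$, these two quantities are the limits of $(1-\eta)W_g(C^*)$ and $W_b(C^*)$, respectively.

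Therefore $(1-\eta)\Gamma_0\to(2p-1)^2/p$. Since $1-\lambda=(2p-1)/p$,

$$\lim_{\eta\to1}\frac{Y-1}{1-\eta}=\frac1{\varepsilon(2p-1)}.$$

This limit is strictly decreasing in $p$. Lemma 3 completes the proof. ∎

*Proof of Proposition 2.* Take an optimal deterring policy under $\beta'$, with parameters $y',z'$ as in (7). We claim that $\bar\rho P^*(\beta)\ge y'/\kappa$. If $y'\le\kappa$, the constant policy suffices.

Otherwise, (7) and $\Gamma'\ge1$ give $\varepsilon y'+z'\le1+\varepsilon$. Apply Lemma 1 with $\theta=g$, and divide the resulting policy by $\kappa$. The new policy has $y=y'/\kappa>1$ and $z\le z'/\kappa$. Hence

$$\varepsilon y+(1-\eta)z\le\frac{1+\varepsilon}{\kappa}=1+\varepsilon-\eta.$$

Equivalently, $\varepsilon(y-1)/(1-\eta)\le1-z$. Since $\Gamma\le1/(1-\eta)$, this implies (7) and proves the claim. The burden bound follows from Lemma 3. The welfare bound follows from $u(P/\kappa)\ge u(P)/\kappa$.

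For tightness, let $\beta$ be binary with accuracy $1-\delta^3$. Let $\beta'$ give the high score with probability $\delta$ at $g$ and $\delta^2$ at $b$. For small $\delta$, this is a garbling of $\beta$: report a high score with probabilities

$$\frac12\Bigl(\delta+\delta^2\pm\frac{\delta-\delta^2}{1-2\delta^3}\Bigr)$$

after high and low scores, respectively.

As $\delta\to0$, we have $\lambda,\lambda'\to0$, $\Gamma_0\to1/(1-\eta)$, and $\Gamma'_0\to1$. Thus

$$\frac{Y(\beta')}{Y(\beta)}\to\frac{1+1/\varepsilon}{1+(1-\eta)/\varepsilon}=\kappa.$$

For fixed $\delta$ and $v\to\infty$, both $\bar\rho P^*$ and $u(P^*)$ tend to $Y$. Both loss factors therefore tend to $Y(\beta')/Y(\beta)$. ∎

### A.6 Proof of Proposition 3

**The environment.** Fix $K>4$ with $1-3/(K-1)>e^{-\eta}$, and let $\delta>0$ be small. On scores $L<M<H$, define

$$\beta_1=(1-\delta-\delta^4,\ \delta,\ \delta^4),\qquad \beta_2=(2\delta^2,\ 1-3\delta^2,\ \delta^2),\qquad \beta_3=(\delta^2,\ 1-\delta-\delta^2,\ \delta).$$

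Let $\beta'$ merge $L$ and $M$. Both technologies have MLR.

An author's signal is her type $i\in\{1,2\}$, and the two types are equally likely. A type-$i$ author's paper has level $i$ or level $3$, each with probability $1/2$. The values are

$$(v_1,v_2,v_3)=(-7v/\delta^5,\ -Kv,\ v),$$

where $v>0$ is defined by

$$1+\frac{v(1-K\delta)}{(1-\eta)(1+\delta)}=\frac2{\delta+\delta^2}.$$

For small $\delta$, every equilibrium has $\rho\le1+v/(1-\eta)\le3/\delta$.

**The garbled reviews.** Accept exactly the score $H$. Let type 2 submit once and type 1 never. Quality is positive, and the choice of $v$ gives $1/\rho=(\delta+\delta^2)/2$.

This is precisely type 2's initial acceptance probability. Type 1's is smaller, and every rejection lowers the conditional acceptance probability of either type. By (1), the prescribed behavior is an equilibrium.

**The better reviews.** Suppose that some equilibrium under $\beta$ has submissions. Then $\rho P(q)\ge1$ for some $q$. Hence $V\ge1$, so $U^{(c)}\ge0$. Also $\max\phi\ge\delta/3$, so $P(1)\ge\delta^5/3$.

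A submitting type-1 author contributes at most $(v-7v/3)/2=-2v/3$ to expected quality. A type-2 author contributes at most $v/2$. Since $U^{(c)}\ge0$, type 1 stays out with positive probability, while type 2 submits with positive probability and makes a nonnegative contribution. If $A_q$ is the probability that a type-2 author's paper of level $q$ is eventually accepted, then

$$A_3\ge KA_2>0.$$

The total variation distance between $\beta_2$ and $\beta_3$ is at most $\delta$. Couple the type-2 submission processes at these two levels, using the same randomization and a maximal coupling of each round's review. The expected number of submissions at level 2 is $A_2/P(2)$, so the processes diverge with probability at most $\delta A_2/P(2)$. Hence $A_3\le A_2(1+\delta/P(2))$. It follows that

$$P(2)\le\frac\delta{K-1},\qquad \rho P(2)\le\frac3{K-1}<1,\qquad P(3)\le P(2)+\delta\le2\delta.$$

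Because type 2 is willing to submit, $\rho P(3)>1$. Because type 1 is willing to stay out, $\rho P(1)<1$. Let $\Gamma_i$ be the feedback multiplier for levels $b=i$ and $g=3$. Lemma 2, with odds $1$, gives

$$\Gamma_2(\rho P(3)-1)\ge1-\frac3{K-1},\qquad \Gamma_1(\rho P(3)-1)\le1.\tag{8}$$

For levels 2 and 3, we have $\Delta_n\le n\delta$. For levels 1 and 3, the score $M$ alone gives

$$\Delta_1\ge\beta_3(M)-P(3)-\beta_1(M)\ge1-5\delta.$$

Combining these bounds with (8) yields

$$1-\frac3{K-1}\le\frac{\Gamma_2}{\Gamma_1}\le\exp\Bigl(\frac{\delta\eta}{1-\eta}-\eta(1-5\delta)\Bigr).$$

The right side tends to $e^{-\eta}$ as $\delta\to0$. For small $\delta$, this contradicts the choice of $K$. ∎
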